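# Local Distillation for On-Device Learning: Optimal Rates That Do Not Depend on the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed distillation, devices with different models learn from each other by exchanging soft-decisions on a public reference dataset. Bistritz, Mann and Bambos proved that the gradient of each device's distillation loss converges to zero with probability 1. Their theorem has no rate, and known rates for related gossip methods deteriorate as the network grows. We show that this deterioration is avoidable when an arbitrary collection of devices is placed on the graph in random order. After $t$ rounds, our algorithm has expected gradient norm $O(t^{-1/4})$ on every strongly connected directed graph, regardless of its size, diameter or spectral gap. More precisely, the error is $O(V^{-1/4})$ when $V$ devices lie within $t$ hops of each node. For a fixed reference set and number of classes, we prove that this is optimal on every graph where these neighborhoods are mostly disjoint. Common randomness is essential: without it, every algorithm needs $\Omega(N)$ rounds on a ring of $N$ devices. We also give a stochastic gradient algorithm with a slower rate that is independent of the network and of all dimensions. Both algorithms retain convergence with probability 1 for every placement, without a doubly stochastic matrix.

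## 1 Introduction

Phones and sensors hold training data that they cannot share, and they often run different models. Distillation lets them cooperate by comparing predictions on public inputs. In the formulation of Bistritz, Mann and Bambos [1], each device minimizes its private loss plus a penalty for deviating from the average prediction of the whole network. Theorem 3 of [1] shows that their gossip algorithm, D-Distillation, drives all the corresponding gradients to zero.

An edge network can be so large that training ends before any message has crossed it. An asymptotic guarantee says nothing about this regime. If nearby devices are representative of the network, one might simply distill from them. However, the losses are non-convex, so two statistically similar regions can settle on very different predictions. The network average then matches neither region, and the gradients are large in both.

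### 1.1 Local Distillation

We make distant regions choose nearly the same predictions without communicating. They coordinate through common randomness, a resource that [1] already uses to select reference points.

Our rates assume that the devices are assigned to the nodes at random, as in the simulations of [1]. The devices themselves and the graph are arbitrary. We prove three results:

- An error bound that depends on the graph only through the sizes of its neighborhoods (Theorem 3).
- A matching lower bound for all algorithms, and proofs that neither common randomness nor random placement can be dropped (Theorem 4).
- A network-independent rate for an algorithm that takes ordinary stochastic gradient steps (Theorem 5).

### 1.2 Previous Work

The closest work is [1]. Fang et al. [2] obtained a rate for asynchronous gossip distillation, up to an error floor, with constants that depend on the algebraic connectivity. Zhao and Liu [3] obtained rates for non-convex aggregative problems that depend on the spectral gap. For decentralized training with worst-case data placement, a dependence on the diameter is necessary [4]. For convex weight averaging, statistically similar data is known to weaken the effect of the topology [5, 6]. Other recent work reduces the size of distillation messages [7, 8]. We know of no earlier rate for the objective of [1] that is uniform over networks.

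Using a common seed to get the same answer from independent samples is the idea of replicable learning [9], studied for optimization in [10]. The random thresholds of our second algorithm come from [9]. Our first algorithm uses a random linear perturbation, and the first step of Lemma 8 adapts the stability argument for non-convex follow-the-perturbed-leader [11, 12].

Our communication model is the LOCAL model [13], where common randomness is known to help for certain labeling problems [14]. The hard instances resemble the beauty contest of [15]. Continuity obstructions to replicability appear in [16].

## 2 Problem Formulation

There are $N\ge2$ devices, $K\ge 2$ classes and a reference set $\mathcal D_r$ of $Q$ points. Put $d=QK$. Device $n$ has weights $\theta^n\in\mathbb R^{p_n}$, a private loss $\mathcal L_n\ge0$, and soft-decisions $s_n(\theta^n,x)$ in the probability simplex of $\mathbb R^K$.

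We assume that each $s_n(\cdot,x)$ is $L_s$-Lipschitz with an $L_g$-Lipschitz Jacobian. We also assume that $\mathcal L_n$ is $L_a$-Lipschitz with an $L_b$-Lipschitz gradient, and that the initial weights satisfy $\mathcal L_n(\theta_0^n)\le\Delta$. This is the class described in [1, Section 2]. It contains the setting of [1, Theorem 3], by [1, Lemma 10].

Let $s_n(\theta^n)\in[0,1]^d$ stack the soft-decisions on $\mathcal D_r$, and let $\bar s=\frac1N\sum_ns_n(\theta^n)$. Norms are Euclidean or spectral. The letters $c,C$ denote positive universal constants.

**Definition 1.** The distillation loss of device $n$ is $\mathcal L_n(\theta^n)+\rho\|s_n(\theta^n)-\bar s\|^2$, where $\rho>0$. With $\lambda=\rho(1-1/N)$, its gradient in $\theta^n$ is
$$g_n(\theta)=\nabla\mathcal L_n(\theta^n)+2\lambda\,\nabla s_n(\theta^n)^T\big(s_n(\theta^n)-\bar s\big).$$
The error of $\theta$ is $\operatorname{err}(\theta)=\frac1N\sum_n\|g_n(\theta)\|$.

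The conclusion of [1, Theorem 3] is that $g_n\to0$ with probability 1 for all $n$. Note that $g_n=N\nabla_{\theta^n}\Phi$, where
$$\Phi(\theta)=\frac1N\sum_n\Big[\mathcal L_n(\theta^n)+\lambda\|s_n(\theta^n)-\bar s\|^2\Big].$$

**Definition 2.** Let $G$ be a strongly connected directed graph on $N$ labeled nodes. Node $v$ hosts device $\pi(v)$, and knows its loss, model and initial weights but not its index. The placement is *random* if $\pi$ is a uniform permutation. In each round, every node sends a message to its out-neighbors. Let $B_v$ be the set of nodes with a path of length at most $t$ to $v$, and let $V_v=|B_v|$. In a *$t$-round algorithm*, the output of $v$ is a function of $G$, the devices at the nodes of $B_v$, their independent private randomness, and the common randomness.

Strong connectivity gives $V_v\ge\min\{t+1,N\}$. Upper bounds for random placement also cover devices drawn independently from a common distribution.

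We use *flooding with cap $V$*. Each node keeps a list that starts with its own entry. In every round it sends the list and adds newly received entries, in order of node label, until the list has $V$ entries. After $t$ rounds the list has $\min\{V,V_v\}$ entries, from a set of nodes determined by $G$. This follows by induction: a node that has or receives a full list ends with a full list, and otherwise it merges complete neighborhoods up to the cap.

## 3 Local Distillation Algorithms

For a candidate teacher $z\in\mathbb R^d$, define
$$\ell_n(\theta,z)=\mathcal L_n(\theta)/\lambda+\|s_n(\theta)-z\|^2.$$
Let $Z=[0,2]^d$, and let $H$ be a Lipschitz constant of $\nabla_\theta\ell_n(\cdot,z)$ for all $n$ and $z\in Z$.

A *menu* is a finite set $\mathcal M_n$ of weight vectors. Let $\theta_n(z)$ minimize $\ell_n(\cdot,z)$ over $\mathcal M_n$, with ties broken in a fixed order, and let $\phi_n(z)$ be the minimum value. For a nonempty set $S$ of devices, a scale $\tau$ and a vector $\xi$, put
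$$F_S(z)=\frac1{|S|}\sum_{n\in S}\phi_n(z)-2\tau\langle\xi,z\rangle.$$
Let $z_S$ be the lexicographically smallest minimizer of $F_S$ over $Z$.

---

**Algorithm 1: Menu Distillation**

**Initialization:** Fix $t$ and $\tau\in(0,1]$. Draw a common $\xi$ uniformly from $[0,1]^d$. Let $\mathcal M_n=\{\theta_0^n\}$.

**Each node $v$, hosting device $n$, runs:**

1. **Training:** While there are $z\in Z$ and a minimizer $\theta$ of $\ell_n(\cdot,z)$ over $\mathcal M_n$ with $\|\nabla_\theta\ell_n(\theta,z)\|>L_s\tau$, add $\theta-\nabla_\theta\ell_n(\theta,z)/H$ to $\mathcal M_n$.
2. **Communication:** Flood the entry $\{(s_n(\theta),\mathcal L_n(\theta)):\theta\in\mathcal M_n\}$ for $t$ rounds, with no cap.
3. **Selection:** With $S=\pi(B_v)$, output $\theta_n(z_S)$.

---

Messages contain soft-decisions and loss values, but no weights or data points. All proofs are postponed to the Appendix.

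**Theorem 3.** *Let $\theta$ be the output of Algorithm 1. Put $\chi_v=\min\{1,1/(\tau\sqrt{V_v})\}$ if $V_v<N$, and $\chi_v=0$ otherwise. Let $\bar\chi=\frac1N\sum_v\chi_v$.*

1. *Under random placement, every node $v$ satisfies*
$$\mathbb E\|g_{\pi(v)}(\theta)\|\le Cd^4\lambda L_s(\tau+\chi_v+\bar\chi).$$
*In particular, for $t\ge1$ and $\tau=t^{-1/4}$, on every strongly connected graph of any size,*
$$\mathbb E\|g_{\pi(v)}(\theta)\|\le 3Cd^4\lambda L_s\,t^{-1/4}.\tag{1}$$
2. *Under random placement, $\mathbb E\Phi(\theta)\le\Phi(\theta')+Cd^4\lambda(\tau+\bar\chi)$ for every $\theta'\in\prod_n\mathcal M_n$, including the initial weights.*
3. *For every placement, if $t$ is at least the diameter of $G$, then $\max_n\|g_n(\theta)\|\le3d\lambda L_s\tau$.*

Restarting with $t=1,2,4,\dots$ and $\tau=t^{-1/4}$ gives (1) at all times, up to a constant. By part 3 it also gives $g_n\to0$ for every device and every placement. The proof applies to capped lists as well, so a cap of $t$ suffices for (1).

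To state the converse, define
$$\psi(G,t)=\inf_{0<\tau\le1}\Big\{\tau+\frac1N\sum_v\min\Big(1,\frac1{\tau\sqrt{V_v}}\Big)\Big\}\le1.$$
Call $(G,t)$ *spread* if every $B_v$ is disjoint from $B_u$ for at least $N/2$ nodes $u$.

**Theorem 4.** *Fix $Q,K,\lambda,L_s$ and any $t$-round algorithm, with unlimited computation and message size. In each case below, some collection of devices of two types, with one weight each, satisfies the assumptions of Section 2 and forces the stated bound.*

1. *If $(G,t)$ is spread and $N\ge400^2$, then $\mathbb E\operatorname{err}\ge c\lambda L_s\psi(G,t)$ under random placement.*
2. *If $(G,t)$ is spread and the algorithm uses no common randomness, then $\mathbb E\operatorname{err}\ge c\lambda L_s$ under random placement.*
3. *If $G$ is an undirected ring, $N$ is even and $t\le N/10$, then $\mathbb E\operatorname{err}\ge c\lambda L_s$ for some fixed placement.*

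For fixed $d$, the optimal error on every large spread network is therefore $\Theta(\lambda L_s\psi(G,t))$. If all neighborhoods have size $V$, then $V^{-1/4}\le\psi\le2V^{-1/4}$. The optimal rate is $t^{-1/4}$ on a ring for $1\le t\le N/10$, and $t^{-1/2}$ on a square torus for $1\le t\le c\sqrt N$.

The menus have size polynomial in $1/\tau$, but our bound on their size is exponential in $d$. The next algorithm shows that a network-independent rate does not require this expense. It uses an unbiased stochastic gradient $\hat\nabla\mathcal L_n$ of norm at most $L_a$. The minibatch gradient of [1] qualifies after enlarging $L_a$.

---

**Algorithm 2: Threshold Distillation**

**Initialization:** Fix $T\ge2$. Set $\mu=T^{-5/4}$ and $V=\lceil8\mu^{-2}(T+1)\ln(5/\mu)\rceil$.

**For $k=0,\dots,T-1$, each node $v$, hosting device $n$, runs:**

1. **Sampling:** Draw common, independent, uniform $x_k\in\mathcal D_r$, $\zeta_k\in\{\pm1\}^K$ and $u_k\in[-1,1]$.
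2. **Communication:** Flood the scalar $\langle\zeta_k,s_n(\theta_k^n,x_k)\rangle$ for $V$ rounds with cap $V$. Let $y_k^v$ be the average of the list, and $b_k^v=\operatorname{sign}(y_k^v-u_k)$.
3. **Training:**
$$\theta_{k+1}^n=\theta_k^n-\frac1{\sqrt T}\Big[\hat\nabla\mathcal L_n(\theta_k^n)+2\lambda Q\,\nabla s_n(\theta_k^n,x_k)^T\big(s_n(\theta_k^n,x_k)-b_k^v\zeta_k\big)\Big].$$

**Output** $\theta_k^n$ for a common uniform $k\in\{0,\dots,T-1\}$.

---

**Theorem 5.** *Algorithm 2 uses $O(T^{9/2}\log T)$ rounds. Under random placement, it has $\mathbb E\operatorname{err}\le C'T^{-1/4}$, where $C'$ depends only on the total distillation weight $\lambda Q$ and on $L_s,L_g,L_a,L_b,\Delta$. If it is restarted with $T=2,4,8,\dots$, then for every placement its outputs satisfy $g_n\to0$ with probability 1 for all $n$.*

### 3.1 Comparison with D-Distillation

When $Q=1$, the common random sequence of D-Distillation is constant. Hence part 2 of Theorem 4 applies to it, for any step sizes and communication matrix, and any deterministic or independent initialization.

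| | D-Distillation [1] | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| $g_n\to0$ for every placement | Yes | Yes | Yes |
| Doubly stochastic matrix | Required | Not required | Not required |
| Error after $t$ rounds, worst network, random placement | $\Omega(1)$ | $\Theta(t^{-1/4})$ for fixed $d$ | $O((\log t/t)^{1/18})$ |
| Local work | SGD steps | Menu construction | SGD steps |

## 4 Convergence Analysis

The proof of Theorem 3 compares each node's teacher with the teacher $z^*=z_{\{1,\dots,N\}}$ that full information would give. The first lemma shows that training ends. After it ends, the response to any teacher in $Z$ is nearly stationary for that teacher.

**Lemma 6.** *Step 1 of Algorithm 1 stops after $O(\tau^{-2d-2})$ additions. The constant depends only on $d,\lambda,L_s,H,\Delta$.*

A single response $\sigma_n(z)=s_n(\theta_n(z))$ can jump as $z$ varies. The next lemma shows that near a minimizer of $F_S$, these jumps are small on average.

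**Lemma 7.** *For every nonempty $S$, every $\xi\in[0,1]^d$ and every $z\in\mathbb R^d$,*
$$z_S=\frac1{|S|}\sum_{n\in S}\sigma_n(z_S)+\tau\xi,\qquad\frac1{|S|}\sum_{n\in S}\|\sigma_n(z)-\sigma_n(z_S)\|\le3\sqrt d\,\|z-z_S\|.$$

The common perturbation makes the teacher stable under sampling, although $F_S$ is non-convex.

**Lemma 8.** *If $S$ is a uniformly random set of $V$ devices, independent of $\xi$, then $\mathbb E\|z_S-z^*\|\le Cd^3/(\tau\sqrt V)$.*

Thus the perturbation causes a bias of order $\tau$ and leaves a disagreement of order $1/(\tau\sqrt V)$. To show that every algorithm faces this tradeoff, we embed a guessing game in the distillation loss. Let $h(\theta)=\frac12\tanh\theta$ and $a=h(1)>0.38$.

**Lemma 9.** *Let $\lambda=L_s=1$ and $\kappa\in\{\frac12,1\}$. There are two device types $\omega=\pm1$ and a strictly increasing, $\frac1\kappa$-Lipschitz function $\Gamma:\mathbb R\to(-\frac12,\frac12)$, with $\Gamma(y)=y/\kappa$ for $|y|\le\kappa a$, such that the following holds. Suppose node $v$ has type $\omega_v$ and outputs $\theta^v\in\mathbb R$. With bars denoting averages over nodes, put*
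$$h_v=h(\theta^v),\qquad f=\bar h+\bar\omega/2,\qquad Y=\Gamma(f),\qquad e_v=|h_v-Y|.$$
*Then*
$$\bar e\le60\operatorname{err}(\theta),\qquad|f-Y-\bar\omega/2|\le\bar e.\tag{2}$$

For $\kappa=1$, error $\varepsilon$ forces $Y$ to move by a constant when $\bar\omega$ moves by $O(\varepsilon)$. Each node must also guess $Y$ to within $O(\varepsilon)$. It therefore needs $\bar\omega$ to accuracy about $\varepsilon^2$, which takes about $\varepsilon^{-4}$ samples. Section 11 makes this argument precise.

## 5 Conclusions

Randomly placed devices can nearly solve a network-wide distillation problem long before information crosses the network. For fixed $Q$ and $K$, we determined the optimal error on every large spread network, and showed that it cannot be approached without common randomness.

The factor $d^4$ in Theorem 3 and the exponent in Theorem 5 are not claimed to be optimal. It remains open whether the optimal rate can be attained with computation polynomial in $d$.

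## Broader Impact

Short-range communication may make collaborative training feasible in very large networks. When data varies systematically with location, our rates need not hold. Soft-decisions and loss values can leak information, and we prove no privacy guarantee.

# Appendix

We use two standard results.

**Sampling [17, Theorems 2 and 4].** The mean of $V$ numbers drawn without replacement from a list in $[-b,b]$ differs from the list mean by more than $y$ with probability at most $2e^{-Vy^2/(2b^2)}$.

**Chaining [18, Theorem 8.1.6].** Let $X$ be a continuous process on a subset of a ball of radius $r$ in $\mathbb R^d$. Suppose that $\Pr(|X(z)-X(z')|>y)\le2e^{-y^2/(b^2\|z-z'\|^2)}$ for all $z\ne z'$ and $y>0$. Then $\sup_{z,z'}|X(z)-X(z')|$ has $L^2$ norm at most $Cbr\sqrt d$.

Note also that $\ell_n(\theta,\cdot)$ and $\phi_n$ are $4\sqrt d$-Lipschitz on $Z$.

## 6 Proof of Lemma 6

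*Proof.* By smoothness, an addition triggered by $z$ lowers $\phi_n(z)$ by at least $\alpha=L_s^2\tau^2/(2H)$. No addition increases $\phi_n$ anywhere.

Fix a net of $Z$ with radius $\alpha/(16\sqrt d)$ and $O(\tau^{-2d})$ points. By the Lipschitz bound, each addition lowers $\phi_n$ by at least $\alpha/2$ at some net point. Since $0\le\phi_n\le\Delta/\lambda+4d$ on $Z$, this can happen only $O(\tau^{-2})$ times per net point. ∎

## 7 Proof of Lemma 7

*Proof.* The function $F_S$ is continuous and coercive, so it has a minimizer $y_0$ over $\mathbb R^d$. The quadratic
$$q(y)=\frac1{|S|}\sum_{n\in S}\ell_n(\theta_n(y_0),y)-2\tau\langle\xi,y\rangle$$
satisfies $q(y)\ge F_S(y)\ge F_S(y_0)=q(y_0)$. So $y_0$ minimizes $q$, which gives
$$y_0=\frac1{|S|}\sum_{n\in S}\sigma_n(y_0)+\tau\xi\in Z.$$
Hence $z_S$ is also a global minimizer, and we may take $y_0=z_S$. This proves the first claim.

Put $D_n(y)=\ell_n(\theta_n(z_S),y)-\phi_n(y)\ge0$. Since $q(y)=F_S(z_S)+\|y-z_S\|^2$,
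$$\frac1{|S|}\sum_{n\in S}D_n(y)=q(y)-F_S(y)\le\|y-z_S\|^2.\tag{3}$$
Let $w_n=\sigma_n(z)-\sigma_n(z_S)$. Then
$$D_n(y)\ge\ell_n(\theta_n(z_S),y)-\ell_n(\theta_n(z),y)=D_n(z)+2\langle w_n,y-z\rangle.$$
As $D_n\ge0$, it follows that $D_n(y)\ge2\max\{0,\langle w_n,y-z\rangle\}$.

Substitute $y=z+r\gamma$ in (3), where $\gamma$ is a standard Gaussian vector, and take expectations:
$$\frac{2r}{\sqrt{2\pi}}\cdot\frac1{|S|}\sum_{n\in S}\|w_n\|\le\|z-z_S\|^2+r^2d.$$
If $z\ne z_S$, choose $r=\|z-z_S\|/\sqrt d$. If $z=z_S$, every $w_n$ is zero. ∎

## 8 Proof of Lemma 8

*Proof.* Write $F=F_{\{1,\dots,N\}}$. For any $\xi'\in\mathbb R^d$, let $z^*(\xi')$ be the selected minimizer over $Z$ when the perturbation is $\xi'$. Adding the optimality inequalities for two perturbations shows that $z_i^*(\xi')$ is nondecreasing in $\xi_i'$.

*Step 1: growth around $z^*$.* For $u>0$ let
$$R(u)=\max\{\|z-z^*\|:z\in Z,\ F(z)\le F(z^*)+u\|z-z^*\|\}.$$
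We claim that
$$\mathbb ER(u)\le8d^2u/\tau.\tag{4}$$

Let $z$ attain $R=R(u)$. Some coordinate satisfies $|z_i-z_i^*|\ge R/\sqrt d$. Suppose that $z_i\ge z_i^*$. Put $\eta=u\sqrt d/\tau$ and $z'=z^*(\xi+\eta\mathbf e_i)$. Then
$$2\tau\eta(z_i'-z_i)\underset{(a)}{\ge}F(z')-F(z)\underset{(b)}{\ge}-uR,$$
where (a) is the optimality of $z'$, and (b) uses $F(z')\ge F(z^*)$. Hence $z_i'-z_i^*\ge R/(2\sqrt d)$. The case $z_i<z_i^*$ is symmetric. By monotonicity,
$$R\le2\sqrt d\sum_{i=1}^d\big[z_i^*(\xi+\eta\mathbf e_i)-z_i^*(\xi-\eta\mathbf e_i)\big].$$
Any monotone $j:\mathbb R\to[0,2]$ satisfies
$$\int_0^1[j(y+\eta)-j(y-\eta)]\,dy=\int_{1-\eta}^{1+\eta}j-\int_{-\eta}^{\eta}j\le4\eta.$$
Applying this to each coordinate proves (4).

*Step 2: sampling.* Condition on $\xi$, which fixes $z^*$. Put $X=F_S-F$ and
$$W_r=\sup\{|X(z)-X(z^*)|:z\in Z,\ \|z-z^*\|\le r\}.$$
The increment $X(z)-X(z')$ is a centered sample mean of numbers bounded by $4\sqrt d\|z-z'\|$. The sampling and chaining bounds give $\mathbb E[W_r^2\mid\xi]\le r^2u_0^2$, where $u_0=Cd/\sqrt V$.

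For $r\in\{2^j:j\in\mathbb Z\}$, let $A_r=\{z\in Z:r/2\le\|z-z^*\|\le r\}$. Put $c_r=\min_{A_r}(F-F(z^*))/r$, with $c_r=\infty$ if $A_r$ is empty. If $z_S\in A_r$, then $F_S(z_S)\le F_S(z^*)$ forces $W_r\ge rc_r$. Therefore
$$\Pr(z_S\in A_r\mid\xi)\le\min\{1,u_0^2/c_r^2\}=\int_{u_0}^\infty\mathbf 1\{c_r\le u\}\frac{2u_0^2}{u^3}\,du.$$
If $c_r\le u$, then $R(2u)\ge r/2$. Summing over dyadic $r$ gives $\sum_rr\,\mathbf 1\{c_r\le u\}\le4R(2u)$. By (4),
$$\mathbb E\|z_S-z^*\|\le\int_{u_0}^\infty4\,\mathbb ER(2u)\,\frac{2u_0^2}{u^3}\,du\le\frac{128d^2u_0}\tau.\qquad∎$$

## 9 Proof of Lemma 9

*Proof.* Let $P$ be the even function with $P(0)=0$ and $P'(\theta)=\min\{\max(\theta-1,0),1\}$ for $\theta\ge0$. On one reference point, type $\omega$ outputs
$$\tfrac12\big(1+h(\theta)+\tfrac\omega2,\ 1-h(\theta)-\tfrac\omega2,\ 0,\dots,0\big).$$
On the other reference points, both types output the same constant vector. The private loss is
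$$\mathcal L_\omega(\theta)=1+P(\theta)-\frac\omega2h(\theta)-\frac{1-\kappa}2h(\theta)^2.$$
It is nonnegative and Lipschitz, with a Lipschitz derivative. The soft-decisions are 1-Lipschitz, with a Lipschitz derivative.

By Definition 1, the gradient at a node with weight $\theta$ is
$$g=P'(\theta)+h'(\theta)\big(\kappa h(\theta)-f\big)=h'(\theta)\big(U(\theta)-f\big),\qquad U=\kappa h+P'/h'.$$
The function $P'/h'$ is continuous and nondecreasing, vanishes on $[-1,1]$, and is unbounded in both directions. Hence $U$ is an increasing bijection of $\mathbb R$, and $|U(\theta)-U(\theta')|\ge\kappa|h(\theta)-h(\theta')|$. So $\Gamma=h\circ U^{-1}$ has the stated properties.

If $|\theta|\le2$, then $h'(\theta)\ge1/30$, and $|h(\theta)-Y|\le2|U(\theta)-f|\le60|g|$. If $|\theta|>2$, then $|g|\ge1-\frac12\cdot\frac32=\frac14$, while $|h(\theta)-Y|\le1$. This proves the first inequality in (2). The second holds because $f-Y-\bar\omega/2=\bar h-Y$. ∎

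## 10 Proof of Theorem 3

*Proof.* Write $z_v=z_{\pi(B_v)}$ and $\delta_v=\|z_v-z^*\|$. We have $\delta_v\le2\sqrt d$, and $\delta_v=0$ if $V_v=N$. Together with Lemma 8, this gives $\mathbb E\delta_v\le Cd^3\chi_v$ under random placement.

For $n=\pi(v)$,
$$g_n=\lambda\nabla_\theta\ell_n(\theta^n,z_v)+2\lambda\nabla s_n(\theta^n)^T(z_v-\bar s).$$
The stopping rule and $\|\nabla s_n\|\le\sqrt QL_s$ imply
$$\|g_n\|\le\lambda L_s\tau+2\lambda L_s\sqrt Q\,\|z_v-\bar s\|.\tag{5}$$
The first claim of Lemma 7, applied to all devices, gives
$$\|z_v-\bar s\|\le\delta_v+\tau\sqrt d+\frac1N\sum_w\|\sigma_{\pi(w)}(z^*)-\sigma_{\pi(w)}(z_w)\|.\tag{6}$$

Condition on $\xi$ and on the set $S=\pi(B_w)$. Since $w\in B_w$, the device $\pi(w)$ is uniform in $S$. By the second claim of Lemma 7, the term for $w$ in (6) has conditional mean at most $3\sqrt d\,\delta_w$. Taking expectations in (5) and (6) proves part 1. The bound (1) follows because $V_v<N$ implies $V_v\ge t+1$.

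For part 2, note that $\Phi(\theta)/\lambda=\min_z\frac1N\sum_n\ell_n(\theta^n,z)$. By the Lipschitz bounds,
$$\Phi(\theta)/\lambda\le\frac1N\sum_n\phi_n(z^*)+\frac{8\sqrt d}N\sum_v\delta_v.$$
Let $\bar s'\in Z$ be the average soft-decision of $\theta'$. The optimality of $z^*$ gives
$$\frac1N\sum_n\phi_n(z^*)\le\frac1N\sum_n\phi_n(\bar s')+4d\tau\le\Phi(\theta')/\lambda+4d\tau.$$
Taking expectations proves part 2.

In part 3, every $z_v$ equals $z^*$, so the claim follows from (5) and (6). ∎

## 11 Proof of Theorem 4

*Proof.* Replacing $\theta$ by $L_s\theta$ and multiplying the private losses by $\lambda$ scales all gradients by $\lambda L_s$. So assume $\lambda=L_s=1$, and use the devices of Lemma 9. In each part, let $\varepsilon$ be 60 times the largest expected error over the instances allowed in that part.

For parts 1 and 2, let $\mathbb E_p$ refer to independent types of mean $p\in[-1,1]$. Given the number of devices of each type, the placement is random. So (2) gives $\mathbb E_p\bar e\le\varepsilon$ for every $p$.

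Let $\mathcal R$ be the common randomness. Put $m_v(p)=\mathbb E_p[h_v\mid\mathcal R]$ and $D_v(p)=\mathbb E_p|h_v-m_v(p)|$. If $B_u\cap B_v=\emptyset$, then $h_u$ and $h_v$ are independent given $\mathcal R$. With $h_v'$ a conditionally independent copy of $h_v$,
$$D_v(p)\le\mathbb E_p|h_v-h_v'|\le2\mathbb E_p|h_v-h_u|\le2\mathbb E_p(e_v+e_u).\tag{7}$$

*Part 1.* Take $\kappa=1$. The function $y-\Gamma(y)$ is nondecreasing and vanishes on $[-a,a]$. By (2),
$$\bar\omega>2\bar e\ \Rightarrow\ Y\ge a,\qquad\bar\omega<-2\bar e\ \Rightarrow\ Y\le-a.\tag{8}$$

Since $\psi\le1$, we may assume $\varepsilon\le1/400$. Set $\tau=100\max\{\varepsilon,N^{-1/2}\}\le1/4$. For $p\ge\tau$, the Chebyshev and Markov inequalities show that $\bar\omega\ge\tau/2$ and $\bar e<\tau/4$ both hold with probability at least $0.95$. Thus $\mathbb E_pY\ge0.95a-0.025\ge1/3$. Similarly, $\mathbb E_pY\le-1/3$ for $p\le-\tau$.

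Fix $v$, and let $p,p'\in[-\frac12,\frac12]$ satisfy $|p-p'|\le1/(2\sqrt{V_v})$. The two laws of the types in $B_v$ have KL divergence at most $\frac43V_v(p-p')^2\le\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$. The same is then true of the two laws of $h_v$ given $\mathcal R$. Integrating the triangle inequality over their common part, and then over $\mathcal R$, gives
$$D_v(p)+D_v(p')\ge\tfrac12\mathbb E|m_v(p)-m_v(p')|\ge\tfrac12|\mathbb E_ph_v-\mathbb E_{p'}h_v|.\tag{9}$$

Let $k=\lceil6\tau\sqrt{V_v}\rceil$. For $p_0\in[-2\tau,-\tau]$, put $p_i=p_0+3\tau i/k$. Summing (9) over consecutive points yields
$$4\sum_{i=0}^kD_v(p_i)\ge\frac23-\mathbb E_{p_0}e_v-\mathbb E_{p_k}e_v.\tag{10}$$

Let $\varepsilon_v$ be the average of $\mathbb E_pe_v$ over $p\in[-2\tau,2\tau]$, so that $\frac1N\sum_v\varepsilon_v\le\varepsilon$. Since $(G,t)$ is spread, some $u$ has $B_u\cap B_v=\emptyset$ and $\varepsilon_u\le2\varepsilon$.

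Average (10) over a uniform $p_0$. Each $p_i$ has density at most four times the uniform density on $[-2\tau,2\tau]$. By (7),
$$\frac23\le32(k+1)(\varepsilon_v+\varepsilon_u)+8\varepsilon_v\le72k(\varepsilon_v+2\varepsilon).$$
Since $k\le7\max\{1,\tau\sqrt{V_v}\}$, averaging over $v$ gives
$$\frac1N\sum_v\min\Big(1,\frac1{\tau\sqrt{V_v}}\Big)\le2268\,\varepsilon.$$
If $\tau=100\varepsilon$, then $\psi\le2368\varepsilon$. Otherwise $\tau=100/\sqrt N$, and the left side is at least $1/100$. In both cases $\varepsilon\ge c\psi$.

*Part 2.* Take $\kappa=\frac12$, and assume $\varepsilon\le1/4$. If $|Y|<a$, then $f=Y/2$, so (2) gives
$$|Y|<a\ \Rightarrow\ |Y+\bar\omega|\le2\bar e.\tag{11}$$

The function $m(p)=\mathbb E_pY$ is a polynomial in $p$. For each $p$, choose $v$ with $\mathbb E_pe_v\le\varepsilon$, and then $u$ with $B_u\cap B_v=\emptyset$ and $\mathbb E_pe_u\le2\varepsilon$. There is no common randomness, so $m_v(p)$ is a constant. By (7), $\mathbb E_p|Y-m_v(p)|\le7\varepsilon$, and hence
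$$\mathbb E_p|Y-m(p)|\le14\varepsilon.\tag{12}$$

At $p=1$ we have $\bar\omega=1$, so $f>0$ and $Y>0$. By (11), $Y\ge a$ unless $\bar e\ge1/2$. Therefore $m(1)\ge a(1-2\varepsilon)\ge a/2$. Similarly, $m(-1)\le-a/2$.

Suppose $m(0)\le0$; the other case is symmetric. By continuity, some $p\ge0$ has $m(p)=a/2$. For this $p$, the event $\bar\omega\ge0$ has probability at least $1/2$. On that event, (11) forces $|Y-a/2|\ge a/4$ or $\bar e\ge a/8$. Markov's inequality and (12) give
$$\frac12\le\frac{56\varepsilon}a+\frac{8\varepsilon}a,$$
so $\varepsilon\ge a/128$.

*Part 3.* Take $\kappa=1$. Split the ring into two equal arcs, and let $I_+,I_-$ be the sets of nodes whose neighborhoods lie inside the respective arcs. Each has at least $N/4$ nodes.

If all types are $+1$, then $Y>0$, and (8) gives $\mathbb EY\ge a(1-2\varepsilon)\ge a-\varepsilon$. So the average of $\mathbb Eh_v$ over $I_+$ is at least $a-5\varepsilon$. If all types are $-1$, the average over $I_-$ is at most $-a+5\varepsilon$.

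Now put type $+1$ on the first arc and type $-1$ on the second. Both averages are unchanged, because these nodes see the same devices as before. The averages differ by at most $4\mathbb E\bar e\le4\varepsilon$. Hence $\varepsilon\ge a/7$. ∎

## 12 Proof of Theorem 5

*Proof.* Put $\Lambda=\lambda Q$. Consider an *ideal run* in which every $y_k^v$ is replaced by the average $y_k^\circ$ over all devices. Each device uses the same private randomness in both runs. The ideal trajectory of each device does not depend on the placement.

*Step 1: the ideal run.* Averaging the ideal bit $b_k^\circ$ over $u_k$ gives $y_k^\circ$. Averaging $b_k^\circ\zeta_k$ over $u_k$ and $\zeta_k$ therefore gives the network's average soft-decision at $x_k$. So the update direction of device $n$ is an unbiased estimate of $g_n$.

A nonnegative function $j$ with an $L_g$-Lipschitz gradient satisfies $\|\nabla j\|^2\le2L_gj$, as one sees by taking a gradient step with step size $1/L_g$. Summing over the classes gives $\|\nabla s_n(\theta,x)\|_F^2\le2L_g$. Since $|b_k^\circ|=1$ and $\mathbb E\|J^T\zeta_k\|^2=\|J\|_F^2$ for any fixed matrix $J$, each update direction has $L^2$ norm at most
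$$M=L_a+2\Lambda L_s+2\Lambda\sqrt{2L_g}.$$

From Definition 1,
$$\|g_n(\theta)-g_n(\tilde\theta)\|\le(L_b+3\Lambda L_g+2\Lambda L_s^2)\|\theta^n-\tilde\theta^n\|+\frac{2\Lambda L_s^2}N\sum_m\|\theta^m-\tilde\theta^m\|.$$
So $N\Phi$ has an $H'$-Lipschitz gradient, with $H'=L_b+3\Lambda L_g+4\Lambda L_s^2$. As in [19], the descent inequality gives
$$\mathbb E\Phi(\theta_{k+1})\le\mathbb E\Phi(\theta_k)-\frac1{N\sqrt T}\sum_n\mathbb E\|g_n(\theta_k)\|^2+\frac{H'M^2}{2T}.$$
Sum over $k$, and use $\Phi\ge0$ and $\Phi(\theta_0)\le\Delta+\Lambda$. By Jensen's inequality, the ideal output has expected error at most $(\Delta+\Lambda+H'M^2/2)^{1/2}T^{-1/4}$.

*Step 2: agreement with the ideal run.* If $V\ge N$, the two runs coincide for every placement. Assume $V<N$.

Let $\mathcal A$ be the event that $|y_k^\circ-u_k|>\mu$ for all $k<T$. Then $\Pr(\mathcal A^c)\le T\mu$. Condition on all randomness except the placement, and suppose that $\mathcal A$ holds.

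Call a node *faithful at step $k$* if its first $k$ bits equal the ideal bits. Its weights then equal the ideal weights of its device. Let $q_k$ be the largest probability, over nodes, of being unfaithful at step $k$. A faithful node $v$ stays faithful unless one of two events occurs:

- The average of the ideal scalars over its list differs from $y_k^\circ$ by more than $\mu/2$. By the sampling bound, this has probability at most $2e^{-V\mu^2/8}$.
- More than a $\mu/4$ fraction of its list is unfaithful. By Markov's inequality, this has probability at most $4q_k/\mu$.

Indeed, all scalars lie in $[-1,1]$, so outside these events $|y_k^v-y_k^\circ|\le\mu$. Thus $q_0=0$ and $q_{k+1}\le(5/\mu)q_k+2e^{-V\mu^2/8}$. By the choice of $V$,
$$q_T\le2(5/\mu)^Te^{-V\mu^2/8}\le\mu.$$

*Step 3: the error.* Let $\nu$ be the fraction of nodes that are unfaithful at step $T$. Removing the conditioning gives $\mathbb E\nu\le(T+1)\mu\le2T^{-1/4}$.

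Every gradient has norm at most $L_a+3\Lambda L_s$. At a faithful node, the real and ideal gradients differ only through $\bar s$, and hence by at most $3\Lambda L_s\nu$. So the real error exceeds the ideal error by at most $(L_a+6\Lambda L_s)\nu$. This proves the error bound. The number of rounds is $TV=O(T^{9/2}\log T)$.

Finally, fix any network and placement, and let $T=2^j$. For large $j$ we have $V\ge N$, so Step 1 applies directly. The expected errors of the outputs are then summable in $j$. Hence the errors, and with them all the gradients $g_n$, tend to zero with probability 1. ∎
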